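# Discrete-time dynamic traffic assignment with periodic planning horizon: feasibility on networks with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** Nahapetyan and Lawphongpanich proved that their periodic system optimal traffic assignment model is feasible when the arc bounds are large and the origin-destination pairs can be joined by paths whose union is acyclic. This paper removes the acyclicity assumption. Let the period have $T$ time steps and total demand $H$, and let travel times be nondecreasing in the load and shorter than the period. The model is then feasible on every network that connects the pairs, provided that each arc may hold $(2T+1)H$ cars. The order $TH$ is optimal: for every $T\ge220$ and bounds equal to $TH/10$, a ring of four arcs can be infeasible and deciding feasibility is NP-complete. The construction adds a circulation, which the model permits. We also characterize the networks on which large bounds always allow the First-In-First-Out condition, and the sets of prescribed paths that can always be followed without circulation. In particular, bounds equal to $H$ suffice when all streets are two-way.

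**Keywords** Dynamic traffic assignment · Periodic network flows · Existence of solutions · NP-completeness

## 1 Introduction

Discrete-time models of dynamic traffic assignment go back to Merchant and Nemhauser [8]. Most of them start from an empty network, so that traffic can be loaded by moving forward in time. Results on the existence of network loadings and equilibria (see, e.g. [12–14]) typically concern a linear horizon of this kind.

Nahapetyan and Lawphongpanich [10] replaced the linear horizon by a circle. In their discrete-time dynamic traffic assignment problem (DTDTA), the cars present at the end of the day are also the initial traffic. There is then no first instant from which to load the network, and even feasibility is a fixed point problem. Their existence theorem [10, Theorem 1] states that DTDTA is feasible if one path can be chosen for each origin-destination (OD) pair so that the paths induce an acyclic subgraph, and if the bound $M_a$ on the number of cars is sufficiently large on each arc $a$ of that subgraph. The proof works when $M_a$ is at least the total demand $H$. Acyclicity is restrictive, as it already fails when two trips must use the same street in opposite directions.

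To our knowledge, no stronger existence result is available for DTDTA. Periodic solutions on networks with cycles are known for signalized queueing networks with fixed link travel times and turning ratios (see [4, 9]). The proof in [9] relies on the monotonicity of the day-to-day map. That property is absent in DTDTA, where delaying one group of cars can speed up another.

This paper shows that acyclicity can be dropped, and determines the cost of dropping it up to a constant factor. With $T$ time steps in the period, the bounds $M_a\ge(2T+1)H$ guarantee feasibility whenever the OD pairs are connected. For $T\ge220$, the bounds $M_a=TH/10$ do not, and they make feasibility NP-complete even on networks with a single directed cycle. We also find exactly when large bounds guarantee a solution that satisfies the First-In-First-Out (FIFO) constraints, which are proposed in [10] without an existence result.

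The general construction uses a circulation, i.e., flow that serves no demand. The constraints of DTDTA allow this, but one may prefer every car to follow a simple path. We show that prescribed paths can be followed for all data with sufficient bounds if and only if the arcs can be numbered so that every path is increasing. This is the condition that Dally and Seitz [1] introduced for deadlock-free message routing (see also [7]).

The paper is organized as follows. Section 2 recalls the model and Sect. 3 proves the existence theorem. Section 4 establishes the lower bound and NP-completeness. Section 5 treats solutions without circulation, and Sect. 6 concludes.

## 2 Discrete-time model with a periodic horizon

We take the time step $\delta$ as the unit of time. (For another step, replace $T$ by $T/\delta$ and $\phi_a$ by $\phi_a/\delta$.) Times lie in $\Delta=\{0,\dots,T-1\}$ and are added modulo $T$.

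Let $G(N,A)$ be a directed network and $C$ a set of OD pairs, also called commodities. Pair $k$ has origin $o(k)$, destination $d(k)\ne o(k)$ and demand $h^k_t\ge0$ at time $t$. Set $H^k=\sum_t h^k_t$ and $H=\sum_kH^k$. Throughout, we assume that $G$ contains a path from $o(k)$ to $d(k)$ for every $k$.

As in [10], arc $a$ has a bound $M_a$ and a continuous nondecreasing travel time function $\phi_a:[0,M_a]\to(0,T)$. Its discrete travel times form the set $\Gamma_a=\{\lceil\phi_a(w)\rceil:0\le w\le M_a\}$. We write $S_a=\max\Gamma_a\le T$.

The binary variables of [10] select one travel time $s_a(t)\in\Gamma_a$ for all cars that enter $a$ at time $t$, and we work directly with these times. Let $y^k_a(t)\ge0$ be the flow of commodity $k$ entering $a$ at time $t$, and let $u_a(t)=\sum_ky^k_a(t)$. Let $g^k_t\ge0$ be the flow of commodity $k$ that ends its trip at time $t$. For all $i\in N$, $a\in A$, $k\in C$ and $t\in\Delta$, the constraints of DTDTA are

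$$\sum_{a\text{ leaving }i}y^k_a(t)-\sum_{a\text{ entering }i}\ \sum_{\tau:\,\tau+s_a(\tau)\equiv t}y^k_a(\tau)=h^k_t\,\mathbf 1[i=o(k)]-g^k_t\,\mathbf 1[i=d(k)],\tag{1}$$

$$x_a(t)=\sum_{j=1}^{T}u_a(t-j)\,\mathbf 1[s_a(t-j)\ge j]\le M_a,\tag{2}$$

$$s_a(t)-1\le\phi_a(x_a(t))\le s_a(t).\tag{3}$$

We call $x_a(t)$ the *load*. The inequality in (2) keeps it in the domain of $\phi_a$. The remaining constraints of [10], namely $\sum_tg^k_t=H^k$ and $u_a(t)\le M_a$, follow by summing (1) and from $u_a(t)\le x_a(t+1)$.

The objective is to minimize $\sum_{a,t}\phi_a(x_a(t))u_a(t)$. It is continuous and the feasible region is compact, so feasibility implies the existence of a system optimum. The optional FIFO constraints, imposed on all arcs, are equivalent to

$$s_a(t+1)\ge s_a(t)-1,\qquad\forall a\in A,\ t\in\Delta.\tag{4}$$

All solutions of DTDTA constructed below satisfy $s_a(t)=\lceil\phi_a(x_a(t))\rceil$. They therefore remain feasible if the left inequality in (3) is made strict.

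## 3 Existence of a feasible solution on general networks

Let $\Psi=\{p^k:k\in C\}$ consist of one simple path for each OD pair, and set $f_a=\sum_{k:\,a\in p^k}H^k\le H$. Once travel times are chosen, sending each demand along its path gives a flow that satisfies (1). Denote its inflow into $a$ by $\tilde u_a(t)$. Whatever the travel times are, $\sum_t\tilde u_a(t)=f_a$. Moreover, $\tilde u_a$ depends only on the travel times of arcs that precede $a$ on some path of $\Psi$.

The first lemma chooses travel times for a known inflow. It is Lemma 1 of [10] with an explicit bound, and its proof is the usual monotone iteration (see also [11]).

**Lemma 1** *If the inflows $u_a(t)\ge0$ satisfy $\sum_tu_a(t)\le M_a$, then there are $s_a(t)\in\Gamma_a$ such that (2) holds and $s_a(t)=\lceil\phi_a(x_a(t))\rceil$ for all $t$.*

*Proof* For each $s\in\Gamma_a^{\Delta}$, the loads in (2) are at most $\sum_tu_a(t)$, and they are nondecreasing in $s$. Thus $s\mapsto(\lceil\phi_a(x_a(t))\rceil)_{t\in\Delta}$ is a monotone map of the finite set $\Gamma_a^\Delta$ into itself. Its iterates from the least element increase to a fixed point. □

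On a cycle, the inflow is not known before the travel times are chosen. The second lemma will provide a travel time that is correct for many inflows at once.

**Lemma 2** *If $0\le w_0\le w_1\le\dots\le w_{S_a}\le M_a$, then there is $\sigma\in\Gamma_a$ such that $\lceil\phi_a(w)\rceil=\sigma$ for every $w\in[w_{\sigma-1},w_\sigma]$.*

*Proof* Since $\phi_a(w_{S_a})\le S_a$, there is a least $\sigma\ge1$ with $\phi_a(w_\sigma)\le\sigma$. Then $\phi_a(w_{\sigma-1})>\sigma-1$, by minimality if $\sigma\ge2$ and by positivity if $\sigma=1$. The claim follows because $\phi_a$ is nondecreasing. □

The theorem below is the main result. When $\widehat G$ is acyclic, it reduces to the existence theorem of [10].

**Theorem 1** *Let $\widehat G$ be any subgraph of $G$ that contains a path for each OD pair. Assume that $M_a\ge(2S_a+1)H$ for each arc on a directed cycle of $\widehat G$, and that $M_a\ge H$ for the other arcs of $\widehat G$. Then DTDTA has a feasible solution. In particular, it has one whenever $M_a\ge(2T+1)H$ for all $a\in A$.*

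*Proof* Choose $\Psi$ in $\widehat G$. Arcs outside $\widehat G$ receive no flow and the travel time $\lceil\phi_a(0)\rceil$. Call an arc of $\widehat G$ *cyclic* if its ends lie in the same strongly connected component of $\widehat G$. These are exactly the arcs on directed cycles.

We first build a circulation. The arcs of $p^k$ in a given component, if there are any, form a single subpath. Close this subpath by a simple return path inside the component. For fixed $k$, the resulting closed walks lie in different components, so together they use an arc $a$ a number $n_a^k\le2$ of times. Put $\lambda_a=\sum_kn_a^kH^k$. Then $\lambda_a=0$ on noncyclic arcs, and

$$f_a\le\lambda_a\le2H\quad\text{on cyclic arcs.}$$

At every time, send an additional $n^k_aH^k$ units of commodity $k$ into $a$. If the travel time of each cyclic arc is constant over time, the same amount leaves $a$ at every time. The additional flow is then balanced at every node and time, so it does not affect (1). The total inflow is $u_a(t)=\lambda_a+\tilde u_a(t)$.

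Next, consider a cyclic arc $a$ and put $w_s=f_a+s\lambda_a$. We have $w_{S_a}\le(2S_a+1)H\le M_a$, so Lemma 2 gives a number $\sigma_a$. Set $s_a(t)=\sigma_a$ for all $t$. Then

$$x_a(t)=\sigma_a\lambda_a+\sum_{j=1}^{\sigma_a}\tilde u_a(t-j).$$

Because $\sigma_a\le T$, the last sum lies in $[0,f_a]$. Using $f_a\le\lambda_a$, we obtain

$$w_{\sigma_a-1}\le\sigma_a\lambda_a\le x_a(t)\le w_{\sigma_a}.$$

Hence (2) and (3) hold on $a$, regardless of how $\tilde u_a$ is distributed over the period.

Finally, number the components in topological order, and process the noncyclic arcs in the order of the components that contain their tails. When arc $a$ is reached, every arc that precedes it on a path of $\Psi$ is cyclic or has been processed. Thus $u_a=\tilde u_a$ is determined, and later choices do not change it. Its total is $f_a\le M_a$, so Lemma 1 supplies travel times that satisfy (2) and (3) on $a$. □

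The construction takes a number of arithmetic operations and evaluations of the $\phi_a$ that is polynomial in $T$, $|C|$ and the size of $G$. Note that the hypothesis restricts $\phi_a$ as well as $M_a$, because the model requires $\phi_a<T$ on all of $[0,M_a]$. Section 4 shows that a restriction of this order is unavoidable.

Constant travel times satisfy FIFO. This leads to the following characterization.

**Theorem 2** *If every destination $d(k)$ has a path back to $o(k)$, then DTDTA with the FIFO constraints is feasible whenever $M_a\ge(2S_a+1)H$ for all $a$. Otherwise, there are a period, demands and travel time functions for which it is infeasible however large the bounds are.*

*Proof* In the first case, apply the above construction with $\widehat G=G$. Each $p^k$ lies in one component, so the noncyclic arcs are empty. Every travel time is therefore constant, and (4) holds.

Suppose now that $d(k)$ cannot reach $o(k)$. Let $X$ be the set of nodes that can reach $o(k)$, and $L\ne\emptyset$ the set of arcs leaving $X$. No arc enters $X$, and $d(k)\notin X$. Take $T=4$, and let $h^k_0=1$ be the only demand. Set $\phi_a(w)=\min\{\frac12+2|L|w,3\}$ on $L$ and $\phi_a\equiv\frac72$ elsewhere.

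Sum (1) over all commodities and all nodes of $X$. The arcs inside $X$ take exactly one period, so their terms cancel and $\sum_{a\in L}u_a(t)=\mathbf 1[t=0]$. Thus some $a\in L$ has $u_a(0)\ge1/|L|$ and no other inflow. Its load is always $0$ or $u_a(0)$, with $x_a(0)=0$ and $x_a(1)=u_a(0)$. By (3), $s_a$ takes exactly the values $1$ and $3$. It must drop from $3$ to $1$ somewhere in the period, contrary to (4). □

## 4 Lower bound and complexity

Call an arc a *switch with threshold* $\theta>0$ if

$$\phi_a(w)=\min\{\tfrac12(1+w/\theta),\,2\}.$$

Its discrete travel time is $1$ or $2$. By (3), time $1$ requires a load of at most $\theta$, and time $2$ requires a load of at least $\theta$.

Let $T\ge220$. The *ring* consists of the arcs $a_1=(1,2)$, $a_2=(2,3)$, $a_3=(3,4)$ and $a_4=(4,1)$. Arcs $a_1$ and $a_3$ are switches with threshold $\theta=0.9$, while $\phi_{a_2}\equiv1$ and $\phi_{a_4}\equiv T-6$. One unit of commodity 1 enters at node 1 at time 0 and has destination 4. One unit of commodity 2 enters at node 3 at time 3 and has destination 2.

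Without additional flow, commodity 1 is delayed exactly when commodity 2 is, whereas commodity 2 is delayed exactly when commodity 1 is not. The next lemma shows that any resolution of this conflict, by circulation or by additional laps, needs a load proportional to $T$.

**Lemma 3** *Let the ring be part of a network in which no arc leaves it. Consider a feasible solution in which the two units above are the only flow that enters the ring. Then $x_{a_4}(t)>0.21\,T$ for some $t$.*

*Proof* For each integer $\xi$, let the *slot* $P_\xi$ stand for entering $a_1$ at time $\xi$, and the slot $Q_\xi$ for entering $a_3$ at time $\xi+2$. Slots with different integer indices are regarded as distinct, so the solution is repeated periodically along the integers. For a slot $v$, let $\omega(v)$ be its total inflow and $1+\varepsilon(v)$ its travel time. Call $v$ *slow* if $\varepsilon(v)=1$ and *fast* otherwise.

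Flow that remains in the ring moves from each slot to a unique successor:

$$P_\xi\to Q_{\xi+\varepsilon(P_\xi)},\qquad Q_\xi\to P_{\xi+\varepsilon(Q_\xi)-3}.\tag{5}$$

Two consecutive moves lower the index by $1$, $2$ or $3$, so the graph of slots is acyclic. New flow appears only at the *sources* $P_{lT}$ and $Q_{lT+1}$, $l\in\mathbb Z$. At every other slot, (1) gives

$$\omega(v)\le\sum_{v'\to v}\omega(v').\tag{6}$$

For $R\in\{P,Q\}$, the slot $R_\xi$ is slow whenever $\omega(R_{\xi-1})\ge1$. In the other direction,

$$R_\xi\text{ slow}\ \Longrightarrow\ \omega(R_{\xi-1})+\varepsilon(R_{\xi-2})\,\omega(R_{\xi-2})\ge\theta.\tag{7}$$

If $P_0$ were fast, commodity 1 would bring one unit to $Q_0$, making $Q_1$ slow. Commodity 2 would then bring one unit to $P_{-1}$, making $P_0$ slow. Hence $P_0$ is slow.

Let $\pi_0=P_0,\ \pi_1=Q_1,\ \pi_2,\dots$ be the path $\pi$ of successors of $P_0$, and write $\pi_{2n}=P_{t_n}$. Along $\pi$, the indices of the $P$-slots strictly decrease, as do those of the $Q$-slots. All indices are at most $1$. We claim that

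$$U:=\sum_{t\in\Delta}u_{a_1}(t)\ge\theta\,(T-4)/4.\tag{8}$$

*Case 1* For some $n$ with $t_n\ge4-T$, both $\pi_{2n}$ and $\pi_{2n+1}$ are fast.

Let $\pi_i=R_\xi$ be the last slow slot before $\pi_{2n}$. Then $\pi_{i+1}$ and $\pi_{i+2}$ are fast, and $\pi_{i+2}=R_{\xi-2}$ by (5). By (7), the slot $v^*=R_{\xi-1}$ satisfies $\omega(v^*)\ge\theta$. This slot is not on $\pi$, and its index lies in $[t_n,0]\subseteq[4-T,0]$.

Fix $j$ with $1\le j\le T-2$ and let $B_j=\{P_j,P_{j+1},P_{j+2}\}$. Let $D$ be the set of slots whose path of successors reaches $v^*$ without meeting $B_j$, including $v^*$ itself. A path that starts at $P_\zeta$ with $\zeta\ge j$, or at $Q_\zeta$ with $\zeta\ge j+3$, meets $B_j$ before any slot of nonpositive index. Such slots are therefore not in $D$. Also, no path rises more than one above its starting index. Hence $D$ is finite.

The set $D$ contains no source. The sources with $l\ge1$ have just been excluded. Those with $l=0$ lie on $\pi$, which misses $v^*$. Those with $l\le-1$ lead only to indices at most $1-T$.

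Now sum (6) over $D$. Every predecessor of a slot in $D$ belongs to $B_j$ or to $D\setminus\{v^*\}$, and it is counted once because it has one successor. After cancellation,

$$\omega(P_j)+\omega(P_{j+1})+\omega(P_{j+2})\ge\omega(v^*)\ge\theta.$$

Taking $j=1,4,7,\dots$ gives $U\ge\theta\lfloor T/3\rfloor$, which implies (8).

*Case 2* For every $n$ with $t_n\ge4-T$, at least one of $\pi_{2n}$ and $\pi_{2n+1}$ is slow.

For each such $n$, (5) gives $t_{n+1}\ge t_n-2$. Moreover,

$$\omega(P_{t_n-1})+\omega(P_{t_n-2})+\omega(P_{t_n-3})\ge\theta.\tag{9}$$

If $\pi_{2n}$ is slow, this follows from (7). Otherwise $\pi_{2n+1}=Q_{t_n}$ is slow, so $\omega(Q_{t_n-1})+\omega(Q_{t_n-2})\ge\theta$. These two slots are not sources, and their predecessors are among the three slots in (9). Thus (9) follows from (6).

For every integer $q\in[5-T,0]$, some $t_n$ equals $q$ or $q-1$. By (9), the slots $P_{q-1},\dots,P_{q-4}$ together carry at least $\theta$. Taking $q=0,-4,-8,\dots$ gives $\lfloor(T-1)/4\rfloor$ disjoint groups of slots within one period. This again implies (8).

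By (1) at node 1, the inflow into $a_4$ over a period is $U-1\ge0.225\,T-1.9$. Each of these cars is counted in the load at $T-6$ times. The average load on $a_4$ is therefore at least

$$(1-6/T)(0.225\,T-1.9)>0.225\,T-3.25>0.21\,T.\qquad\square$$

The lemma shows that the bound $(2T+1)H$ in Theorem 1 is optimal up to a constant factor. It also allows the ring to enforce logical conditions. In the reduction below, the choice between two lines for each variable is the device of Even, Itai and Shamir [2].

**Theorem 3** *Fix $T\ge220$ and consider instances with $M_a=TH/10$ for all $a$.*

(a) *DTDTA is infeasible on the ring.*

(b) *For rational demands and piecewise linear $\phi_a$ with rational data, deciding feasibility is NP-complete, even if $G$ has exactly one directed cycle.*

*Proof* On the ring, $H=2$ and $M_a=0.2\,T$, so (a) follows from Lemma 3.

For fixed travel times, (3) confines each load to an interval with rational ends, and feasibility is a linear program. The problem in (b) is thus in NP. We reduce from 3SAT (see [3]). Consider a formula with $n$ variables and $m$ clauses, in which every variable occurs and every clause involves three distinct variables. Let $\eta=1/(10(n+m))$.

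For each occurrence of variable $i$ in clause $j$, create a switch $b_{ij}$ with threshold $2\eta/3$. For each clause $j$, also create a *check arc* $b_{n+1,j}$ with $\phi(w)=\min\{\frac12+2w/\eta,3\}$. All these arcs have distinct new end nodes. A *line* is a path from an origin through a given list of these arcs to a final node, with each gap bridged by a new arc of constant travel time $T-1$. Add a copy of the ring, with its commodity 2, and the following commodities.

- Variable $i$ has its own origin and destination, joined by two lines. Each line corresponds to one of its literals and passes through the arcs $b_{ij}$ of that literal in increasing order of $j$. The demand is $\eta$ at time 1.
- Clause $j$ has its own origin and destination, joined by a line through its four arcs $b_{ij}$ in increasing order of $i$. The demand is $\eta$ at time 2.
- Commodity 1 has a new origin and a line through the check arcs in increasing order of $j$. The last arc of this line ends at node 1 of the ring and takes $T-5$ steps instead of $T-1$. The demand is 1 at time 3, and the destination is node 4.

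Here $H=2.1$ and $M_a=0.21\,T$. A move from one arc $b_{ij}$ to another increases one index and preserves the other. Hence the ring is the only directed cycle. For the same reason, a commodity that leaves its own lines before their end cannot reach its destination. Outside the ring, every commodity therefore uses only its own lines.

We determine the timing by induction in a topological order. Variable flow enters $b_{ij}$, $i\le n$, at time 0, finds no load, and takes one step. Clause flow enters either at time 1 (*on time*) or at time 2 (*late*). If it is late, it finds no load, takes one step, and is again late at its next arc. If it is on time, the load it finds is the flow on the line of that literal. It can become late only if this flow is at least $2\eta/3$, and it must become late if this flow is $\eta$.

On a check arc, clause flow enters at time 1 or 2, and commodity 1 enters at time 2 or 4. The clause flow finds no load and takes one step. If commodity 1 enters at time 2 and the clause is on time, then commodity 1 finds the load $\eta$ and takes three steps. In all other cases it finds no load and takes one step. Consequently, it reaches node 1 at time $-2$ if all clauses are late, and at time 0 otherwise.

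Suppose that the instance is feasible. Lemma 3 excludes arrival at time 0, so all clauses are late. Every clause then contains a literal whose line carries at least $2\eta/3$. At most one literal of each variable has this property, so the formula is satisfiable.

Conversely, given a satisfying assignment, send each variable along the line of its true literal. All clauses are late, and commodity 1 enters $a_1$ at time $-2$. Let it enter $a_3$ at time 0, and let commodity 2 enter $a_3$ at time 3 and $a_1$ at time $-2$. Each of these entries finds no load and takes one step, as required. At times without inflow, set $s_a(t)=\lceil\phi_a(x_a(t))\rceil$, which changes no load. All loads are at most $H\le M_a$, so the solution is feasible. □

## 5 Solutions without circulation

Say that a solution *follows* $\Psi$ if each commodity $k$ uses only the arcs of $p^k$. Such a solution contains no circulation. Call $\Psi$ *orderable* if the arcs can be numbered so that the numbers increase along every path of $\Psi$ (cf. [1]). Paths with an acyclic union are orderable, but the converse is false. The next theorem shows that orderability is the exact condition for prescribed paths.

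**Theorem 4** *If $\Psi$ is orderable and $M_a\ge f_a$ for all $a$, then DTDTA has a feasible solution that follows $\Psi$. If $\Psi$ is not orderable, then there are a period, demands and travel time functions for which no feasible solution follows $\Psi$, however large the bounds are.*

*Proof* In the first case, apply Lemma 1 to the arcs in the given order. Each inflow $\tilde u_a$ is determined by the travel times already chosen.

For the second case, write $e\prec e'$ if arc $e$ precedes arc $e'$ on some path of $\Psi$, not necessarily immediately. This relation has a cycle. Take a shortest one, $e_1\prec\dots\prec e_r\prec e_{r+1}=e_1$, where $r\ge2$. Let $p_i\in\Psi$ contain $e_i$ before $e_{i+1}$. If $p_i$ contained another $e_j$, then $e_j\prec e_{i+1}$ or $e_i\prec e_j$, and either relation would shorten the cycle. Thus the $p_i$ are distinct, and $e_{i+1}$ lies only on $p_i$ and $p_{i+1}$ among them (with $p_{r+1}=p_1$).

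Make each $e_i$ a switch with threshold $\frac12$, and give every other arc travel time 1. Let $\ell_i\ge1$ count the arcs of $p_i$ from $e_i$ up to, but excluding, $e_{i+1}$. Define

$$t_1=0,\qquad t_{i+1}=t_i+\ell_i+2\ \ (i<r),\qquad T=t_{r+1}=t_r+\ell_r+1\ge5.$$

Give the commodity of $p_i$ one unit of demand, timed to enter $e_i$ at time $t_i$. All other demands are zero.

Suppose that a feasible solution follows $\Psi$, and put $\varepsilon_i=s_{e_i}(t_i)-1$, so that $\varepsilon_{r+1}=\varepsilon_1$. The unit on $p_i$ enters $e_{i+1}$ at time $t_{i+1}-\gamma_i$, where $\gamma_i=2-\varepsilon_i$ for $i<r$ and $\gamma_r=1-\varepsilon_r$. The load on $e_{i+1}$ at time $t_{i+1}$ is $1$ if $\gamma_i=1$, and $0$ if $\gamma_i=0$. It is also $0$ if $\gamma_i=2$. Indeed, since $T\ge5$, the unit on $p_i$ then finds no load and takes one step.

Hence $\varepsilon_{i+1}=1$ exactly when $\gamma_i=1$. This gives $\varepsilon_1=\dots=\varepsilon_r$ and $\varepsilon_1=1-\varepsilon_r$, a contradiction. □

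A known construction from deadlock-free routing (see [7] and the references there) now gives a large class of networks that need neither circulation nor bounds above $H$.

**Corollary 1** *Assume that $M_a\ge H$ for all $a$. Then DTDTA has a feasible solution that follows a set of simple paths in each of the following cases.*

(a) *$G$ contains two arc-disjoint trees with a common root, one directed toward the root and containing all origins, the other directed away from it and containing all destinations.*

(b) *Every street is two-way, i.e., $(i,j)\in A$ implies $(j,i)\in A$.*

*Proof* For (a), number the arcs of the first tree by decreasing distance from the root, and then those of the second by increasing distance. The walk from an origin through the root to its destination is increasing. Deleting closed subwalks leaves an increasing simple path, so Theorem 4 applies. For (b), use the two orientations of a spanning tree in each connected component. □

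Finally, the obstruction in Theorem 4 comes entirely from the requirement that cars entering together use one travel time. When $\phi_a(x_a(t))$ is an integer, two values in $\Gamma_a$ may satisfy (3). Consider the *relaxed model* in which the entering flow may be divided between these two values, each part being counted in (1) and (2) with its own travel time. Splitting flow to obtain a fixed point is a standard remedy (see, e.g. [6] for route choice), and it works here on every network.

**Proposition 1** *For every $\Psi$ with $M_a\ge f_a$ for all $a$, the relaxed model has a feasible solution that follows $\Psi$.*

*Proof* Let $K$ be the product, over all $(a,t)$, of the probability simplices on $\Gamma_a$. For $\mu\in K$, send the demands along $\Psi$ and divide the flow entering $a$ at time $t$ in the proportions $\mu_{a,t}$. The resulting loads $x_a^\mu(t)$ are polynomials in $\mu$ and lie in $[0,f_a]$.

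Let $F(\mu)$ consist of those $\nu\in K$ for which every $\nu_{a,t}$ is supported on $\{s\in\Gamma_a:s-1\le\phi_a(x^\mu_a(t))\le s\}$. The set $F(\mu)$ is nonempty and convex, and $F$ has a closed graph because the $\phi_a$ are continuous. By Kakutani's theorem [5], such a correspondence on a nonempty compact convex subset of Euclidean space has a point $\mu\in F(\mu)$. The flow associated with this point is the required solution. □

## 6 Conclusion

This paper shows that DTDTA is feasible on every network that connects its OD pairs once the arc bounds reach $(2T+1)H$, and that the order $TH$ cannot be reduced. For $T\ge220$ and bounds equal to $TH/10$, feasibility can fail and is NP-complete to decide. Bounds equal to $H$ suffice, without circulation, for orderable paths and hence for networks of two-way streets.

Two questions remain open. The constants in the upper and lower bounds differ by a factor of about twenty. Also, Theorem 4 concerns prescribed paths. We do not know whether split or time-dependent route choices can guarantee a solution without circulation on some network that has no orderable set of paths.

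## References

1. Dally, W.J., Seitz, C.L.: Deadlock-free message routing in multiprocessor interconnection networks. IEEE Trans. Comput. **C-36**(5), 547–553 (1987)
2. Even, S., Itai, A., Shamir, A.: On the complexity of timetable and multicommodity flow problems. SIAM J. Comput. **5**(4), 691–703 (1976)
3. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
4. Hosseini, P., Savla, K.: Queue length simulation for signalized arterial networks and steady state computation under fixed time control. arXiv:1705.07493 (2017)
5. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457–459 (1941)
6. Kaufman, D.E., Smith, R.L., Wunderlich, K.E.: User-equilibrium properties of fixed points in dynamic traffic assignment. Transport. Res. C **6**, 1–16 (1998)
7. Mendlovic, U., Matias, Y.: Existence of deadlock-free routing for arbitrary networks. arXiv:2503.04583 (2025)
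8. Merchant, D.K., Nemhauser, G.L.: A model and an algorithm for the dynamic traffic assignment problems. Transport. Sci. **12**(3), 183–199 (1978)
9. Muralidharan, A., Pedarsani, R., Varaiya, P.: Analysis of fixed-time control. Transport. Res. B **73**, 81–90 (2015)
10. Nahapetyan, A., Lawphongpanich, S.: Discrete-time dynamic traffic assignment models with periodic planning horizon: system optimum. J. Glob. Optim. **38**, 41–60 (2007)
11. Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pacific J. Math. **5**, 285–309 (1955)
12. Wie, B., Tobin, R., Carey, M.: The existence, uniqueness and computation of an arc-based dynamic network user equilibrium formulation. Transport. Res. B **36** (2002)
13. Xu, Y.W., Wu, J.H., Florian, M., Marcotte, P., Zhu, D.L.: Advances in the continuous dynamic network loading problem. Transport. Sci. **33**(4), 341–353 (1999)
14. Zhu, D., Marcotte, P.: On the existence of solutions to the dynamic user equilibrium problem. Transport. Sci. **34**(4), 402–414 (2000)
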